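# One Moving Fault Can Cancel the Benefit of Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory of fault-tolerant *Federated Reinforcement Learning* (FRL) says that up to about $\sqrt K$ Byzantine agents out of $K$ cost essentially nothing. It concerns stationary points, or problems with special structure. We show that the conclusion fails for the return of the learned policy when the faulty agents may change between rounds. We construct environments in which plain federated policy gradient finds a near-optimal policy with a $K$-fold speedup, and one permanently Byzantine agent costs only a constant factor. If one *randomly chosen* agent is corrupted in each round, however, every protocol needs as many trajectories per agent as a learner working alone, up to a constant. This holds even with a trusted server that samples and sees all trajectories. We also determine, up to logarithms, how fault tolerance depends on the number of rounds $R$. For smoothed gradient averaging, the threshold is $\sqrt{K/R}$ faults per round. For arbitrary methods, the worst-case overhead of $f$ faults per round is $\min\{K,fR\}$.

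## 1 Introduction

An agent joins a federation to obtain a good policy from fewer of its own trajectories. Fan et al. [1] asked whether this benefit survives faulty participants. In their model a trusted server, which can also sample, coordinates $K$ agents. In each round $f=\alpha K$ agents are Byzantine, and they need not be the same agents every time. Their algorithm FedPG-BR reaches an $\epsilon$-stationary point with $O\big((K^{-2/3}+\alpha^{4/3})\epsilon^{-5/3}\big)$ trajectories per agent. The faults therefore cost only a constant factor when $f\le\sqrt K$. Several later analyses arrive at the same threshold [3, 4, 5].

A stationary policy can be a poor one, and the experiments in [1] measure something stronger. They report that the *return* under attack is comparable to the return without faults. Known guarantees of this kind assume a tabular problem or a condition that rules out bad stationary points. Fan et al. also propose extending fault tolerance to other policy optimization methods. Both points lead to the same question:

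> If a fault-free federation learns a good policy $K$ times faster than one agent, can some protocol keep this speedup when a few agents fail in each round?

The answer is no, even for one fault per round. A learner can succeed by accumulating, over many rounds, a signal far below the sampling noise of any one round. A fault that is negligible next to this noise can still erase the signal.

**Contributions.**

- We prove that one moving fault can reduce the best achievable speedup from order $K$ to a constant, on problems where one static fault is harmless (Theorem 2 and Corollary 3). The lower bound covers all protocols.
- We show that moving faults begin to matter for smoothed gradient averaging at $f\approx\sqrt{K/R}$ (Theorems 2 and 4).
- We find the worst-case price of making an arbitrary $R$-round method fault-tolerant (Theorem 5). The lower bound needs only random sensor noise.

Section 3 describes the model and the construction, Section 4 states the results, and the appendices contain the proofs.

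## 2 Background

**Policy gradient.** We consider episodic MDPs and write $J(\pi)$ for the expected total reward of a policy. For a trajectory $\tau$ with reward $\mathcal R(\tau)$, the REINFORCE estimator with baseline $C_b$ is
$$g(\tau\mid\theta)=(\mathcal R(\tau)-C_b)\sum_h\nabla_\theta\log\pi_\theta(a_h\mid s_h).$$
*Plain federated policy gradient* averages this estimator over all agents' trajectories and takes one ascent step per round.

**Fault-tolerant FRL.** Jordan et al. [2] improve the dependence on $\epsilon$ in [1] and also treat the decentralized setting. Ganesh et al. [3] prove global convergence under Fisher non-degeneracy and compatible function approximation. Chen et al. [4] and Maity and Mitra [5] study tabular MDPs. The last three works fix the set of faulty agents. The lower bound in [5] shows that a term proportional to $\alpha$ is unavoidable, but this term is negligible when $\alpha=1/K$.

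**Moving faults.** Mobile adversaries are classical in distributed computing [6]. Karimireddy et al. [7] show that aggregation rules which ignore history can have an error floor. Dorfman et al. [8] give convergence guarantees when the faulty workers switch. The floor in [7] shrinks with the batch size and with $\alpha$, so it does not yield our result.

**Earlier ideas used here.** Choosing a contamination that makes two models indistinguishable is standard in robust statistics. See [9], and [10] for an interactive version. Small biases are known to accumulate over rounds in coin flipping and multi-party poisoning [11, 12], and attacks can hide within honest noise [13]. Sequentially revealed instances and trade-offs between rounds and speedup appear in [14, 15]. Theorem 4 uses the familiar combination of bounded influence and Gaussian smoothing, as in [16]. The construction for Theorem 5 is related to compounding errors in imitation learning [17].

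## 3 Federated reinforcement learning with moving faults

### 3.1 Problem statement

There are $K$ agents and a trusted server. Each of these *participants* has its own copy of an unknown MDP from a known family.

In round $t$ the server chooses a batch size $B_t\ge1$ and sends instructions. Each participant then samples at most $B_t$ trajectories. It may adapt its policy to its own observations, but participants communicate only between rounds. A participant's trajectories and private coins in a round form its *record*. Agents may report anything about their records, including all of them. At the end the server outputs a policy $\hat\pi$.

A protocol has **cost** $N$ if $\sum_tB_t\le N$ always. This is the per-agent trajectory count used in [1], and it is also the elapsed sampling time. The inner loop of FedPG-BR is a round in which only the server samples.

With **$f$ moving faults**, an adversary controls at most $f$ agents in each round. It knows the MDP and may see the honest records, but not the server's future coins. It can replace a faulty agent's record for that round, and the original cannot be recovered later. This covers spoofed sensors, and it covers corrupted messages from agents that keep no data between rounds, as in [1]. With **$f$ static faults**, the faulty set is the same in all rounds. Our upper bounds allow faulty agents to send arbitrary messages.

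**Notations.** The letters $c,C_0$ denote absolute constants. For a sequence $w$, we write $|w|$ for its length and $w_{<j}$ for its first $j-1$ entries.

### 3.2 Technical challenges

*Small influence.* One agent moves a robust average far less than the honest noise does. We nevertheless need it to remove all information from the joint law of the $K$ records, since the server may use any statistic of them.

*Large batches.* Any fixed signal becomes impossible to hide once $B_t$ is large. We choose the signal so that a protocol can afford few such rounds, while progress requires many sequential decisions.

*Local adaptation.* Within a long round, agents can explore adaptively and pool their findings afterwards. We show that such a round gives essentially one participant's progress. The other participants cannot know which path will be chosen.

### 3.3 Environment and attack description

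Fix $K\ge2$ and $R\ge C_0\ln^3K$, with $C_0$ sufficiently large. Set
$$L=10\ln(KR),\qquad m=(KR)^3,\qquad N_1=Rm,\qquad \delta=10\sqrt{L/N_1}.$$

**Definition 1 (Tree family).** Each internal node $v$ of the binary tree $\{\pm1\}^{\le R}$ has a hidden sign $z_v$. An episode starts at the root.

- At an internal node $v$, action $\pm1$ moves to the corresponding child. A third action, *probe*, leads to a probe state.
- In the probe state of $v$, an action $a\in\{\pm1\}$ ends the episode with a Bernoulli reward $r$ of mean $(1+\delta z_va)/2$.
- A leaf $w$ ends the episode. It is *good* and pays $1$ if
$$Z(w):=\sum_{j=1}^Rw_jz_{w_{<j}}\ge4\sqrt{RL}.$$
Otherwise it pays $0$.

The optimal return is $1$, and probing yields about $1/2$. The *outcome* of a probe is $\xi=a(2r-1)$. Whichever action is used, it is a sign with mean $\delta z_v$.

The policy class has parameter $\theta\in\mathbb R^R$. Let $u$ be an odd $C^2$ function with $u'(0)=1$, $|u'|\le1$, $|u''|\le1$, and $u(x)=2L$ for $x\ge2L+1$. At a node of depth $j-1$, and at its probe state, action $a\in\{\pm1\}$ has softmax logit $a\,u(\theta_j)$. The probe action has logit $L$.

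The log-policy has gradient norm at most $2$ and Hessian norm at most $3$. The estimator $g$ and the importance weights are bounded. So the regularity assumptions of [1] hold, although the importance-weight constant is exponentially large.

To define the attack, let $q=\lceil K/f\rceil$ and split the agents into at most $f$ blocks of size at most $q$. Call round $t$ *short* if
$$B_t\le B_0:=\frac1{800q^2\delta^2L},$$
and *long* otherwise.

Given the history, let $\nu_k$ be the law of agent $k$'s record if every outcome were a fair sign and every leaf paid $0$. Along a record, form the running product of the factors $1+\delta z_v\xi$. Stop it when it first leaves $[1-\frac1{8q},1+\frac1{8q}]$, and call its final value $\ell_k$.

> **Algorithm 1: Erasure attack in round $t$**
>
> 1. If the round is long, do nothing.
> 2. Otherwise, in each block, number the agents $1,\dots,b$ and pick $\kappa\in\{1,\dots,b\}$ uniformly.
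> 3. Read the other records in the block. Replace the record of agent $\kappa$ by a sample whose density with respect to $\nu_\kappa$ is
> $$\ell_\kappa+\frac{b\,(1-\ell_\kappa)}{\prod_{j>\kappa}\ell_j}.\tag{1}$$

Lemma 6 shows that (1) is a probability density. It also shows that the agents' records in short rounds then carry essentially no information about $z$.

## 4 Theoretical results

**Theorem 2 (Moving faults remove the speedup).** The tree family has the following properties.

**(a) No faults.** For each $k\le K$, plain federated policy gradient with $k$ agents and a suitable constant step size attains $\mathbb EJ(\hat\pi)\ge0.99$. It uses $R$ rounds and has cost at most $2N_1/k$.

**(b) Static faults.** For every $f<K$, some protocol of cost at most $5(f+1)N_1/K$ attains $\mathbb EJ(\hat\pi)\ge0.99$ under $f$ static faults.

**(c) Moving faults.** Let $1\le f\le\sqrt K$. For every protocol of cost
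$$N\le c\,\min\left\{1,\ \frac{f\sqrt R}{(KL)^{3/2}}\right\}N_1,$$
there is an MDP in the family on which Algorithm 1 forces $\mathbb EJ(\hat\pi)\le0.51$. The same bound on the return holds for a learner that works alone with at most $cN_1$ trajectories.

Taking $f=1$ and $R\ge(KL)^3$ gives the main consequence.

**Corollary 3 (One fault suffices).** For every $K\ge2$ there is a family of MDPs, with three actions and horizon $\tilde O(K^3)$, for which the optimal cost of reaching expected return $0.99$ is

- $\Theta(N_1)$ for a single learner;
- $\Theta(N_1/K)$ for $K$ agents with no faults or one static fault;
- $\Theta(N_1)$ for $K$ agents with one moving fault.

The lower bound in the second item holds because one learner can simulate the whole federation. The upper bound in the third holds because the server can work alone.

There is no conflict with [1]. The untrained policy $\theta=0$ has a gradient of order $\delta$, so it is already nearly stationary. The corollary shows that no better filter can extend the guarantee of [1] to the return.

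We next locate the point at which faults begin to matter. A *smoothed averaging method* runs for $R$ rounds. In each round it chooses a policy and a vector statistic $g$ with $\|g-\mathbb Eg\|\le\sigma$. Each agent reports its mean of $g$ over $B$ trajectories. The method observes only the average report plus independent $\mathcal N\big(0,\frac{\sigma^2}{KB}I\big)$ noise. Its update rule is arbitrary.

**Theorem 4 (Few faults preserve the whole run).** Let $f<K/2$, $\rho\in(0,1)$ and $V=2\ln(2KR/\rho)$. In a smoothed averaging method, average only the reports that lie within $2\sigma\sqrt{V/B}$ of more than half of all reports. Under any $f$ moving faults, the output is within total variation distance
$$\rho+3f\sqrt{RV/K}$$
of the output of the original fault-free method.

This filter is the set of vector medians used in [1], following [18]. The smoothing can be expensive in high dimension, and the theorem compares two runs that both use it.

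A smoothed averaging method with a scalar statistic solves the tree family at cost $N_1/K$ (Appendix A.1). By Theorem 2(c), moving faults multiply this cost by at least $c\min\{K,\,f\sqrt{R/K}\,L^{-3/2}\}$, whatever protocol is used. Hence the threshold $f\approx\sqrt{K/R}$ is sharp up to logarithms.

Finally, we allow arbitrary methods.

**Theorem 5 (Worst-case price of fault tolerance).** Let $1\le f<K$ and $R\ge1$.

**(a)** Let $\rho\in(0,1)$. Every fault-free protocol with $R$ rounds and cost $N_0$ can be converted into one of cost at most $2\min\{K,\lceil fR/\rho\rceil\}N_0$. Under any $f$ moving faults, the new output is within total variation distance $\rho$ of the original output.

**(b)** There is a family of MDPs that a fault-free protocol solves optimally, with return $1$, in $R$ rounds at cost $N_0$. Under $f$ moving faults, every protocol with expected return above $1/50$ on the whole family has cost at least
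$$c\min\left\{K,\frac{fR}{\ln(KR)}\right\}N_0.$$
This holds even if the faulty agents are chosen uniformly at random and merely receive uniformly random observations.

The conversion in (a) does not examine the reports. It has several groups repeat each round and trusts a random group. By (b), no defense improves on this by more than a logarithm in the worst case.

**Table 1:** Factor by which $f$ faults increase the per-agent cost, ignoring logarithms.

| Source | Guarantee | Faults | Overhead |
|---|---|---|---|
| [1] | Stationarity | Moving | $O(1+(f^2/K)^{2/3})$ |
| [2] | Stationarity | Moving | $O(1+\sqrt f)$ |
| [3, 4, 5] | Return or values, structured problems | Static | $O(1+f^2/K)$ |
| Theorem 2(b) | Return, tree family | Static | $O(1+f)$ |
| Theorem 2(c) | Return, tree family, $f\le\sqrt K$ | Moving | $\Omega(\min\{K,f\sqrt{R/K}\})$ |
| Theorem 5 | Return, worst case | Moving | $\Theta(\min\{K,fR\})$ |

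## 5 Conclusion and future work

A small fraction of faulty agents does not by itself protect the return of a federated learner. The length of training also matters, and over enough rounds one moving fault can cancel the contribution of all $K$ agents. Any guarantee of a robust speedup for long runs must therefore use the structure of the problem or restrict the faults.

Our environments are worst-case constructions, and the step size in Theorem 2(a) is much larger than those analyzed in [1]. We do not know whether the same collapse occurs on problems solved by small-step methods, and we have not tested it on benchmarks. It also remains open to characterize the families of MDPs on which moving faults are harmless.

## A Proof of Theorem 2

Here $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in the other parameters. For large $C_0$ we have $R\ge L^3$ and $\delta\le1/(16K)$. Put $\beta=\operatorname{artanh}\delta\le2\delta$, so that
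$$1+\delta z_v\xi=\sqrt{1-\delta^2}\;e^{\beta z_v\xi}.\tag{2}$$
Write $\tilde\xi=\xi-\delta z_v$ for a centered outcome.

We use the Azuma–Hoeffding inequality in the following form. Suppose a martingale starts at $0$ and has at most $B$ increments, each conditionally confined to an interval of length $2$. Then it ever exceeds $\sqrt{2By}$ with probability at most $e^{-y}$.

### A.1 Upper bounds

**Part (a).** Start at $\theta=0$. Use baseline $1/2$, batch size $\lceil m/k\rceil$ and step size $\eta=4m(2L+1)$, and output the last iterate. Each round has $m'\in[m,2m]$ trajectories in total.

At depth $j-1$, call a decision *typical* in either of two cases:

- $\theta_j=0$ and the policy probes;
- $|\theta_j|\ge2L+1$ and the policy moves in direction $\operatorname{sign}\theta_j$.

For these values of $\theta_j$, a decision is atypical with probability at most $2e^{-L}$. There are at most $2N_1R$ decisions at tree nodes. Up to an event of probability $o(1)$, we may therefore assume that all are typical.

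Suppose that before round $j$ the first $j-1$ coordinates have magnitude at least $2L+1$ and the others are zero. All trajectories then probe one node $v$ of depth $j-1$. The earlier moves have score zero, because $u'$ vanishes there. The probe action has score zero by symmetry. The final action $a$ has score $ae_j$. Thus $g=\xi e_j/2$.

By the Berry–Esseen theorem, the outcomes sum to zero with probability $O(m^{-1/2})=o(1/R)$. Otherwise the update gives $|\theta_j|\ge\eta/(2m')\ge2L+1$, and $w_j:=\operatorname{sign}\theta_j$ is the majority outcome. This continues the induction.

The variables $w_jz_{w_{<j}}$ are majorities of independent batches of signs with mean $\delta$. Since $\delta\sqrt m=10\sqrt{L/R}=o(1)$, Berry–Esseen gives
$$\mathbb E[w_jz_{w_{<j}}]\ge(1-o(1))\sqrt{2/\pi}\;\delta\sqrt m\ge5\sqrt{L/R}.\tag{3}$$
By Hoeffding's inequality, $w$ is good with probability at least $1-e^{-L/2}$. The final policy reaches $w$ with probability at least $1-2Re^{-L}$. Its expected return is therefore $1-o(1)$, which proves (a).

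For the smoothed version mentioned in Section 4, use the statistic $\xi$ with $\sigma=1+\delta$ and $B=m/K$. Let $w_j$ be the sign of the smoothed average. The smoothing doubles the variance up to a factor $1+o(1)$, which replaces $\sqrt{2/\pi}$ by $\sqrt{1/\pi}$ in (3). The last inequality in (3) still holds.

**Part (b).** Form $f+1$ disjoint groups of $\lfloor K/(f+1)\rfloor$ agents, and run (a) separately and concurrently in each. At least one group has no faulty member. The server visits the $f+1$ resulting leaves and outputs a policy leading to one that pays $1$, if there is one. The cost is at most $4(f+1)N_1/K+f+1\le5(f+1)N_1/K$. ∎

### A.2 Short rounds are erased

For part (c), draw the signs $z_v$ independently and uniformly. We may assume that all records are shared after each round.

Append a final round in which the server runs $\hat\pi$ once. After adjusting $c$, we let $N\le N_1$ include this round. There are at most
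$$n:=(K+1)N\le2(KR)^4$$
trajectories, and $n^2e^{-L}=o(1)$. Let $p$ be the probability that some record, after the attack, visits a good leaf. Then
$$\mathbb EJ(\hat\pi)\le\frac{1+\delta}2+p.\tag{4}$$

To bound $p$, we may make every leaf pay $0$. The two processes agree until a good leaf is first visited.

Define the **ideal process** as follows. There are no faults and all leaves pay $0$. The agents' outcomes in short rounds are independent fair signs. All other outcomes, namely the server's and those in long rounds, have their true law. We call these other outcomes *informative*.

**Lemma 6 (Erasure).** With all leaves paying $0$, the process under Algorithm 1 is within total variation distance $o(1)$ of the ideal process, for every $z$.

*Proof.* Fix $z$, the history, and a short round. The true law of agent $k$'s record has density $\prod(1+\delta z_v\xi)$ with respect to $\nu_k$. The running product is a martingale under $\nu_k$, so its stopped value $\ell_k$ is also a probability density. Since $\delta\le1/(16q)$, we have $|\ell_k-1|\le1/(4q)$.

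The two densities agree unless the product is stopped. Stopping requires its logarithm to reach absolute value $1/(9q)$. By (2), this logarithm is $\beta\sum z_v\tilde\xi$ plus a drift of magnitude at most $2\delta^2B_0\le1/(90q)$. Under the true law, stopping therefore has probability at most
$$2\exp\left(-\frac{(10q)^{-2}}{2\beta^2B_0}\right)\le2e^{-L}.$$
Summing over agents and rounds, we may assume that honest records in short rounds have densities $\ell_k$. This changes the process by at most $2ne^{-L}=o(1)$ in total variation.

Expression (1) integrates to $1$ over the record of agent $\kappa$. Also $\prod_{j>\kappa}\ell_j\ge(1-\frac1{4q})^q\ge\frac34$, so (1) is at least $\frac34-\frac13>0$. It is thus a probability density.

Averaging over $\kappa$, the joint density of a block's records is
$$\frac1b\sum_{\kappa=1}^b\Big[\prod_{j=1}^b\ell_j+b(1-\ell_\kappa)\prod_{j<\kappa}\ell_j\Big]
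=\prod_{j=1}^b\ell_j+\sum_{\kappa=1}^b\Big[\prod_{j<\kappa}\ell_j-\prod_{j\le\kappa}\ell_j\Big]=1.$$
The blocks are independent of each other and of the server's record. So the agents' records have law $\bigotimes_k\nu_k$, as in the ideal process. ∎

### A.3 Long rounds give one participant's progress

From now on we work in the ideal process. Let $S_v$ be the sum of the informative outcomes at $v$, and let $\tilde S_v$ be the sum of their centered versions.

**Lemma 7 (Evidence along a path).** With probability $1-o(1)$, every leaf $w$ satisfies
$$\sum_{j=1}^Rw_j\tilde S_{w_{<j}}\le3\sqrt{NR}+80\,q\sqrt K\,\delta LN.$$

*Proof.* Condition on $z$. For a node $y$, define
$$X_{t,k}(y)=\sum y_{|v|+1}\,\tilde\xi,$$
where the sum is over participant $k$'s informative probes in round $t$ at proper prefixes $v$ of $y$. For fixed $y$, this is a martingale sum with at most $B_t$ increments. The quantity to be bounded is $\sum_{t,k}X_{t,k}(w)$.

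Let $\mathcal U_t$ consist of the root and the children of all nodes probed before round $t$. It is determined by the history, and $|\mathcal U_t|\le2n+1$. The following three events hold together with probability $1-o(1)$.

**(i)** In every long round $t$, for every participant $k$ and every node $y$ that lies $d\ge0$ levels below a member of $\mathcal U_t$,
$$X_{t,k}(y)\le\sqrt{2B_t(d+L)}.$$
Each member of $\mathcal U_t$ has at most $2^d$ such descendants, and $\sum_d2^de^{-d}<4$. The total failure probability is $O(n^2e^{-L})$.

**(ii)** In every long round $t$, for every participant $k$ and every $y$ that is in $\mathcal U_t$ or is a child of a node probed by $k$ in round $t$,
$$\sum_{k'\ne k}X_{t,k'}(y)\le\sqrt{2KB_tL}.$$
To see this, condition also on the history and on $k$'s record. This fixes the $O(n)$ candidates for $y$. It does not affect the other $K$ records, because participants do not communicate within a round. The total failure probability is again $O(n^2e^{-L})$.

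**(iii)** For every leaf $w$, the server's probes in all short rounds together contribute at most $\sqrt{2NR}$. This fails with probability at most $2^Re^{-R}$.

Now fix a leaf $w$. Let $w^t$ be the shortest prefix of $w$ that is strictly longer than every prefix of $w$ probed by the end of round $t$. It is the root if none has been probed. Then
$$X_{t,k}(w)=X_{t,k}(w^t)\qquad\text{and}\qquad w^{t-1}\in\mathcal U_t.$$
The increments $d_t=|w^t|-|w^{t-1}|$ are nonnegative and sum to at most $R$.

Consider a long round $t$. If $d_t>0$, then $w^t$ is a child of a node probed in this round by some participant $k$. If $d_t=0$, then $w^t\in\mathcal U_t$, and we choose $k$ arbitrarily. Apply (i) to $k$ and (ii) to the others. The round contributes at most
$$\sqrt{2B_t(d_t+L)}+\sqrt{2KB_tL}\le\sqrt{2B_td_t}+2\sqrt{2KB_tL}.$$

There are at most $N/B_0$ long rounds. By Cauchy–Schwarz and (iii), the total is at most
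$$2\sqrt{2NR}+2N\sqrt{2KL/B_0}\le3\sqrt{NR}+80\,q\sqrt K\,\delta LN.\qquad∎$$

### A.4 Completing the lower bound

By (2), the likelihood of the entire ideal transcript is proportional to $\exp(\beta\sum_vz_vS_v)$. Given the transcript, the signs $z_v$ are therefore independent with means $\tanh(\beta S_v)$. The posterior mean of $Z(w)$ is
$$M(w)=\sum_{j=1}^Rw_j\tanh(\beta S_{w_{<j}}).$$

We have $\sum_v|S_v-\tilde S_v|\le\delta n$. Orthogonality of martingale increments gives $\mathbb E\sum_v\tilde S_v^2\le n$. Hence $\sum_v\tilde S_v^2\le nL$ with probability at least $1-1/L=1-o(1)$.

The function $\tanh$ is $1$-Lipschitz and satisfies $|\tanh y-y|\le y^2$. Together with Lemma 7, this gives, with probability $1-o(1)$ and for all $w$,
$$M(w)\le\beta\sum_jw_j\tilde S_{w_{<j}}+\beta\delta n+\beta^2nL
\le6\delta\sqrt{NR}+172\,q\sqrt K\,L\,\delta^2N.$$
The last step uses $n\le2KN$ and $K\le q\sqrt K$. The latter holds because $f\le\sqrt K$.

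Write $N=xN_1$, so that $\delta^2N=100Lx$. Then
$$M(w)\le60\sqrt{xRL}+17200\,q\sqrt K\,L^2x.\tag{5}$$
Since $q\le2K/f$, the hypothesis of part (c), with $c$ small enough, makes the right side at most $2\sqrt{RL}$.

The event $\{\max_wM(w)\le2\sqrt{RL}\}$ is determined by the transcript, and so are the at most $n$ visited leaves. On this event, Hoeffding's inequality shows that each visited leaf is good with posterior probability at most $e^{-2L}$. With Lemma 6, we obtain
$$p\le o(1)+ne^{-2L}=o(1).$$
By (4), the expected return averaged over $z$ is at most $0.51$. It is therefore at most $0.51$ for some $z$.

A learner working alone is a server that ignores a single agent. Keep $L,N_1,\delta$ unchanged and repeat the argument with one agent and one fault. The factor $q\sqrt K$ in (5) becomes $1$. Since $R\ge L^3$, the condition $x\le c$ suffices. ∎

## B Proof of Theorem 4

Let $\tau=\sigma\sqrt{V/B}$. For every agent, faulty or not, consider the *true report* that it would send if it were honest.

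Pinelis' inequality [19] states that a sum of $B$ independent centered vectors of norm at most $\sigma$ has norm above $y$ with probability at most $2e^{-y^2/(2B\sigma^2)}$. So, except with probability $\rho$, every true report in every round is within $\tau$ of that round's mean.

Consider a round in which this holds. The honest reports form a majority and are pairwise within $2\tau$, so all of them are kept. Every kept report is within $2\tau$ of an honest one, and hence within $3\tau$ of the mean.

It follows that the filtered average is within $4f\tau/K$ of the honest average. The average of all $K$ true reports is within $2f\tau/K$ of the honest average. The filtered and true averages thus differ by at most $6f\tau/K$.

Modify the attacked run so that it uses the true average in any round where concentration fails. This changes the run with probability at most $\rho$. Compare it with a fault-free run in which the adversary is simulated but ignored.

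Given the past, the true reports and the adversary's moves have the same law in both runs. Given these as well, the observed values are Gaussians with equal covariance, and their KL divergence is at most
$$\frac{(6f\tau/K)^2}{2\sigma^2/(KB)}=\frac{18f^2V}K.$$
The chain rule and Pinsker's inequality bound the total variation distance by $3f\sqrt{RV/K}$. ∎

## C Proof of Theorem 5

### C.1 Upper bound

Let $M=\lceil fR/\rho\rceil$. If $M>K$, the server simulates all participants itself, at cost at most $2KN_0$.

Otherwise, form $M$ disjoint groups of $\lfloor K/M\rfloor$ agents. In each round the server sends every group the states of the $K$ original agents. Each group independently simulates their round, with each member simulating at most $2M$ of them. After receiving the results, the server continues from those of a uniformly random group.

The results that this group would have produced honestly have the fault-free law, since the choice of group is independent of the data. Its actual results differ from them with probability at most $f/M$. A union bound over the $R$ rounds proves (a). ∎

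### C.2 Lower bound

**The family.** Let $W=100K$, and let $A$ be a large even integer. A *plan* $w$ consists of $R$ rows, each containing $W$ tokens from $[A]$. For every sequence $v$ of fewer than $R$ rows and every $i\in[W]$, there is a hidden set $G_{v,i}\subset[A]$ of size $A/2$.

Call the item $(v,i,y)$ *safe* if $y\in G_{v,i}$. The items of a plan, or of a partial plan, are the triples $(w_{<j},i,w_{j,i})$. An episode consists of one of two kinds of action:

- A *query* $(v,i)$ pays $0$ and leads to a state that shows a uniform element of $G_{v,i}$. We call the resulting item a *hint*.
- A *submitted plan* pays $1$ if all of its items are safe, and $0$ otherwise.

Without faults, the agents fill one row per round with $100$ queries each. This gives return $1$ in $R$ rounds at cost $N_0=100R=WR/K$.

For the lower bound, draw the hidden sets independently and uniformly. In each round, let a fresh uniform set $F_t$ of $f$ agents be faulty. Their hints show uniform tokens from $[A]$.

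Consider a protocol of cost $N\le WR$, and append one run of its output. There are at most $4KWR$ episodes. The expected return is at most the probability that a safe plan is ever submitted. As in Appendix A.2, we may bound this probability with all plans paying $0$.

**Removing coincidences.** Call an item *touched* when it occurs in an action or as a hint. The number of touched items is at most some $Q$ that does not depend on $A$.

Reveal whether each item is safe when it is first touched. Given the earlier revelations, an honest hint is within total variation distance $O(Q/A)$ of a uniform token. Any other newly touched item is safe with probability $1/2+O(Q/A)$. Up to total variation distance $O(Q^2/A)$, the process can therefore be generated in two steps:

1. Run the protocol with all hints showing independent uniform tokens. The transcript is independent of the sets $F_t$.
2. Declare the hints of nonfaulty participants safe. Declare every other touched item safe independently with probability $1/2$.

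Except with further probability $O(Q^2/A)$, no hint equals an item touched in an earlier round, earlier by the same participant, or by another participant in the same round. Choose $A$ so that these errors total less than $1/100$. Fix a transcript with no such coincidence.

**A likely plan has few sources.** For a submitted plan, let $h$ be the number of its items that were never hints. Let $\mathcal S_t$ be the set of agents whose hints from round $t$ it uses, and put $s_t=|\mathcal S_t|$. Given the transcript, the plan is safe with probability at most
$$2^{-h}\prod_t\mathbb E\,2^{-|F_t\cap\mathcal S_t|}\le2^{-h}\Big(1-\frac f{2K}\Big)^{\sum_ts_t}.$$
Here we use that the expectation of a convex function of a hypergeometric variable is at most its expectation under the corresponding binomial [20].

Set $L'=\ln(400KWR)$ and $s=2KL'/f$. The probability above is at most $e^{-L'}$ unless
$$h\le2L'\qquad\text{and}\qquad\sum_ts_t\le s.\tag{6}$$

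**A plan with few sources is slow to build.** Suppose that at least two participants contribute hints to the plan in round $t$. Then all contributions from that round lie in one row. Otherwise, one participant's query would contain a hint that another participant received in the same round, and we have excluded this.

Such a round has $s_t\ge1$. Counting the server, it contributes at most
$$\min\{W,(s_t+1)B_t\}\le\sqrt{2Ws_tB_t}$$
items. A round with one contributor supplies at most $B_t$ items.

Since $2L'\le WR/2$, Cauchy–Schwarz shows that a plan satisfying (6) requires
$$\frac{WR}2\le N+\sqrt{2WsN}.$$
This implies
$$N\ge\min\left\{\frac{WR}4,\frac{WR^2}{32s}\right\}=N_0\min\left\{\frac K4,\frac{fR}{64L'}\right\}.$$

For smaller $N$, no submitted plan satisfies (6). The expected return, averaged over the hidden sets, is then at most
$$4KWR\,e^{-L'}+\frac1{100}=\frac1{50}.$$
Since $L'=O(\ln(KR))$, part (b) follows. ∎
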